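# Minimax Rates for Multi-response Regression with Block-missing Multi-modal Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study sparse multi-response regression when whole modalities of predictors, and some responses, are unobserved. To each missingness design and signal strength we attach two effective sample sizes, one for the coefficient matrix and one for the error precision matrix. The second is the effective resistance of a small electrical network built from the design. Its optimal current gives both the weights of an estimator and a least favorable perturbation of the model. The estimator uses only convex programs. Its error bound for the precision matrix replaces the product of the two sparsity terms in the Multi-DISCOM bound by a sum. For a fixed number of high-dimensional modalities, we prove a matching lower bound for the coefficient matrix under every design. For the precision matrix, the bounds match under every design when the number of responses is bounded, and under several broad classes of designs when it diverges. The signal-to-noise ratio need not be bounded.

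*Key words and phrases:* Effective resistance; Inverse covariance matrix estimation; Minimax rate; Missing data

## 1. Introduction

Biomedical studies often relate several correlated outcomes to predictors from several sources, and many subjects lack one source altogether. Two parameters are then of interest: the $p\times q$ coefficient matrix $B^*$ and the precision matrix $C^*$ of the errors. With complete data, they can be estimated jointly (Rothman et al., 2010) or in two stages (Cai et al., 2013).

For a single response, Loh and Wainwright (2012) and Wang et al. (2019) treated randomly missing predictors, and Yu et al. (2020) treated missing blocks. Long et al. (2026) extended the latter analysis to missing responses and distributed data. The sharpest result we know for missing blocks is that of Risebrow and Berrett (2026). They found the minimax rate for one sparse coefficient vector when the signal-to-noise ratio is bounded.

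Less is known about precision matrices. Alam et al. (2025) allow missing responses but require complete predictors. Graves et al. (2026) study graphical models for block-missing data. The closest work is the Multi-DISCOM method of Wang, Li and Liu (2024). Let $s_B$ and $s_C$ count the nonzero entries of $B^*$ and $C^*$, and put $L=\log(pq)$. For bounded $\|C^*\|_2$, their Theorem 3.4 states that

$$
\begin{aligned}
\|\hat B-B^*\|_F&\lesssim\sqrt{s_BL}\left(\frac{\|B^*C^*\|_{L_1}}{\sqrt{\bar n}}+\frac1{\sqrt{n_{XY}}}\right),\\
\|\hat C-C^*\|_F&\lesssim\sqrt{s_CL}\left(\frac{s_B\|B^*C^*\|_{L_1}}{\sqrt{\bar n}}+\frac{\|B^*\|_{L_1}^2}{\sqrt{n_{XX}\wedge n_{XY}}}\right).
\end{aligned}\tag{1.1}
$$

Here $n_{XX}$ and $n_{XY}$ are the smallest pairwise sample sizes, and $\bar n=n_{XX}^{2-\tau_1}\wedge n_{XY}^{2-\tau_2}$, where $\tau_1,\tau_2$ measure the amount of missingness. No lower bound for incomplete data accompanies (1.1).

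We define effective sample sizes $N_B$ and $N_C$ and construct estimators with

$$
\|\hat B-B^*\|_F\lesssim\sqrt{\frac{s_BL}{N_B}},\qquad
\|\hat C-C^*\|_F\lesssim\sqrt{\frac{s_C\log(eq^2/s_C)}{N_C}}+\frac{s_BL}{N_B}.\tag{1.2}
$$

Corollary 3.5 gives conditions under which these are the minimax rates. The first extends the rate of Risebrow and Berrett to many responses and unbounded signal strength. The second is our main contribution. To our knowledge it is the first minimax rate for an error precision matrix with missing predictors. It also shows that the pairwise sample sizes and the number of complete cases do not determine the difficulty of the problem.

Several ingredients are borrowed. Our first step is the Dantzig selector with surrogate moments (Wang et al., 2019; Risebrow and Berrett, 2026), analyzed with a restricted eigenvalue argument as in Loh and Wainwright (2012). Our last step is a graphical lasso (Rothman et al., 2008), tuned in the manner of Bellec et al. (2018). Berrett (2024) studied optimal combinations of incomplete samples, and Cai and Guo (2020) used unlabeled data to estimate explained variance. Electrical networks describe optimal linear estimation in Barooah and Hespanha (2009) and Chen et al. (2024). There resistance is a variance, whereas here it is a sample size.

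Section 2 presents the method, Section 3 the theory, and Section 4 an illustration. Section 5 concludes. Proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1 Problem setup and notations

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where $p\ge3$ and

$$y=B^{*\top}x+\epsilon .$$

The vectors $x$ and $\epsilon$ are centered and uncorrelated, with covariances $\Sigma_{XX}$ and $\Sigma_\epsilon=(C^*)^{-1}$. The columns $b_j^*$ of $B^*$ have Euclidean norm at most $M>0$.

The predictors form $K$ modalities, the smallest of size $p_{\min}$. For each subject, a modality is observed entirely or not at all, and any responses may be missing. We call this pattern the *design* and treat it as fixed. By conditioning, this covers data missing completely at random.

The norms $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_{L_1}$ is the largest column $\ell_1$-norm. We write $\|W\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $W$ in absolute value. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$ and on the constants $\kappa,\gamma$ of Section 3. In particular, they do not depend on $M$ or on the design.

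### 2.2 Proposed method

Let $\mathcal I=\{0,1,\dots,K\}$ and $\bar{\mathcal I}=\mathcal I\cup\{+\}$. Given a coefficient matrix $B$, split the $j$th residual into pieces:

$$
z_{j0}=y_j,\qquad z_{jg}=-x_{[g]}^\top b_{j[g]}\quad(1\le g\le K),\qquad z_{j+}=\sum_{g\in\mathcal I}z_{jg},
$$

where $[g]$ selects modality $g$. The natural variance scales of these pieces are

$$w_0=1+M^2,\qquad w_1=\dots=w_K=M^2,\qquad w_+=1 .$$

Let $O_{ij}\subseteq\bar{\mathcal I}$ index the pieces available for subject $i$. It contains $0$ if $y_{ij}$ is observed, $g$ if modality $g$ is observed, and $+$ if all of these are observed. For $g,h\in\bar{\mathcal I}$, define

$$
n^{jl}_{gh}=\#\{i:g\in O_{ij},\ h\in O_{il}\},\qquad r^{jl}_{gh}=\frac{n^{jl}_{gh}}{w_gw_h}.
$$

With $g,h$ ranging over modalities, put

$$n_{XX}=\min_{g,h}n^{jj}_{gh},\quad n_j=\min_gn^{jj}_{g0},\quad n_{XY}=\min_jn_j,\quad n_{YY}=\min_{j,l}n^{jl}_{00}.$$

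Let $m_{jl}=n^{jl}_{++}$ count the subjects having all predictors and responses $j$ and $l$. Let $m$ count those having all predictors and at least one response.

A *table* is a matrix $\phi\in\mathbb R^{\mathcal I\times\mathcal I}$. Its row sums, column sums and total are written $\phi_{g+}$, $\phi_{+h}$ and $\phi_{++}$. The effective sample sizes are

$$
N_j=m_{jj}+\min\Big\{\frac{n_j}{1+M^2},\frac{n_{XX}}{M^2}\Big\},\qquad N_B=\min_jN_j,\tag{2.1}
$$

$$
N_{jl}=\min_{\phi:\ \phi_{++}=1}\ \sum_{g,h\in\bar{\mathcal I}}r^{jl}_{gh}\phi_{gh}^2,\qquad N_C=\min_{j,l}N_{jl}.\tag{2.2}
$$

To interpret (2.2), fix $j,l$ and drop the superscripts. Join a source to each row node $g\in\mathcal I$ by a resistance $r_{g+}$. Join row node $g$ to column node $h$ by $r_{gh}$, and column node $h$ to a sink by $r_{+h}$. Tables with total one are exactly the unit flows in this network. By Thomson's principle, $N_{jl}$ is $m_{jl}$ plus the effective resistance from source to sink.

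**Proposition 2.1.** *For all $j,l$,*

$$
m_{jl}+\frac1{(K+1)^2}\min\Big\{\frac{n_{YY}}{w_0^2},\frac{n_{XY}}{w_0M^2},\frac{n_{XX}}{M^4}\Big\}\le N_{jl}\le3m_{jl}+\frac{n^{jl}_{00}}{w_0^2}.\tag{2.3}
$$

*Some minimizer $\phi$ in (2.2) has $|\phi_{gh}|\le1$ for all $g,h\in\bar{\mathcal I}$. If $N_{jl}>0$, the weights $\omega_{gh}=r_{gh}\phi_{gh}/N_{jl}$ formed from any minimizer satisfy*

$$
\sum_{g,h\in\bar{\mathcal I}}\omega_{gh}\psi_{gh}=\psi_{++}\ \text{ for every table }\psi,\qquad
\sum_{r_{gh}>0}\frac{\omega_{gh}^2}{r_{gh}}=\frac1{N_{jl}}.\tag{2.4}
$$

#### 2.2.1 Toy example

Take $q=2$, $K\ge2$, $M\ge1$ and integers $a\le b$. There are four cohorts:

- $a$ subjects with all predictors and $y_1$;
- $a$ subjects with all predictors and $y_2$;
- $b$ subjects with both responses only;
- $b$ subjects with all predictors only.

Every table satisfies

$$\phi_{++}=\phi_{00}+\sum_{g\ge1}\phi_{g+}+\sum_{h\ge1}\phi_{+h}-\sum_{g,h\ge1}\phi_{gh}.$$

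The Cauchy–Schwarz inequality then bounds $N_{12}$ from below. The tables supported on cell $(0,0)$ or cell $(1,0)$ bound it from above. Since $N_{jj}\ge a$,

$$N_C\asymp\min(b/M^4,\ a/M^2).$$

Now replace each of the first two cohorts by $K$ cohorts of size $a$, each having the same response but only one modality. The counts $n_{XX},n_{XY},n_{YY}$ keep their order, and there is still no complete subject. However, all marginal resistances vanish, so $N_C\asymp a/M^4$. When $b\ge aM^2$, the two effective sample sizes differ by a factor of order $M^2$.

#### 2.2.2 Covariance estimation

Set $n_0=A_0L$ for a large constant $A_0$. Split the subjects into two folds so that each set counted by some $n^{jl}_{gh}\ge n_0$ has at least a third of its members in each fold. By Hoeffding's inequality, a fair random split fails with probability at most $2(K+2)^2q^2e^{-n_0/18}\le1/2$. Success can be checked from the design, so we fix a successful split.

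Suppose $\hat B$ is computed on the first fold, and let $\hat z_{jg}$ be the corresponding pieces. Replace $n^{jl}_{gh}$ by its second-fold count if $n^{jl}_{gh}\ge n_0$, and by zero otherwise. Let $\tilde N_{jl}$ and $\tilde\omega^{jl}_{gh}$ be the value and weights that these counts give in Proposition 2.1.

Let $\hat\psi^{jl}_{gh}$ be the average of $\hat z_{jg}\hat z_{lh}$ over the second-fold subjects for whom both factors are available. Omitting terms of weight zero, define the symmetric matrix

$$
(\hat\Sigma_\epsilon)_{jl}=\sum_{g,h\in\bar{\mathcal I}}\tilde\omega^{jl}_{gh}\,\hat\psi^{jl}_{gh},\qquad j\le l.\tag{2.5}
$$

### 2.3 Computational algorithm

**Algorithm 1.**

1. For each $j$, estimate $\Sigma_{XX}$ and $\mathbb E(xy_j)$ by first-fold sample moments $\hat\Sigma_j$ and $\hat\sigma_j$. If $m_{jj}\ge N_j/2$, use only subjects with $+\in O_{ij}$. Otherwise compute each entry from all subjects for whom it is available.
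2. With $\lambda_j=A_1\sqrt{L/N_j}$, let
$$\hat b_j\in\arg\min\{\|b\|_1:\ \|\hat\sigma_j-\hat\Sigma_jb\|_\infty\le\lambda_j,\ \|b\|_2\le M\}.$$
Set $\hat b_j=0$ if this program is infeasible.
3. Compute $\hat\Sigma_\epsilon$ by (2.5).
4. Let
$$\hat C=\arg\min_{0\prec C\preceq\kappa I}\{\operatorname{tr}(C\hat\Sigma_\epsilon)-\log\det C+\lambda_C\|C\|_1\}.$$

All programs are convex, even when $\hat\Sigma_j$ or $\hat\Sigma_\epsilon$ is indefinite. Each set of weights requires a quadratic minimization in $(K+1)^2$ variables.

## 3. Theoretical study

We first bound the errors of $\hat B$ and $\hat\Sigma_\epsilon$, then state the main upper bound, and finally give lower bounds. Fix $\kappa\ge2$, and let $s_B\ge1$ and $q\le s_C\le q^2$ be integers. The class $\mathcal P$ consists of the laws satisfying the following two conditions.

**(A1)** For all $u,v$, we have $\mathbb Ee^{u^\top x}\le e^{\kappa\|u\|_2^2/2}$ and $\mathbb Ee^{v^\top\epsilon}\le e^{\kappa\|v\|_2^2/2}$. The eigenvalues of $\Sigma_{XX}$ and $\Sigma_\epsilon$ lie in $[1/\kappa,\kappa]$.

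**(A2)** $\|B^*\|_0\le s_B$, $\|C^*\|_0\le s_C$ and $\max_j\|b_j^*\|_2\le M$.

The sample size condition is

**(A3)** $(1\wedge M^2)N_B\ge As_BL$ and $N_C\ge AL$.

The constants $A_0,A_1$, and then $A,A_2$, are chosen sufficiently large in terms of $K$ and $\kappa$.

**Lemma 3.1.** *Suppose (A1)–(A3) hold, and let $k_j=\|b_j^*\|_0$. With probability at least $1-(pq)^{-2}/2$, for all $j$,*

$$
\|\hat b_j-b_j^*\|_2^2\lesssim\min\Big\{\frac{k_jL}{N_j},\ \|b_j^*\|_1\sqrt{\frac L{N_j}}\Big\},\qquad
\|\hat b_j-b_j^*\|_1\lesssim k_j\sqrt{\frac L{N_j}}.
$$

For $\alpha\in(0,1]$, define

$$
\eta=\sqrt{\frac{s_C\log\{eq^2/(\alpha s_C)\}}{N_C}}+\frac{s_BL}{N_B}.\tag{3.1}
$$

**Theorem 3.2.** *Suppose (A1)–(A3) hold. With probability at least $1-\alpha-(pq)^{-2}$, the conclusion of Lemma 3.1 holds and $\|\hat\Sigma_\epsilon-\Sigma_\epsilon\|_{(s_C)}\le A_2\eta$.*

**Theorem 3.3.** *Suppose (A1)–(A3) hold, and take $\lambda_C=2A_2\eta/\sqrt{s_C}$. For every design, with probability at least $1-\alpha-(pq)^{-2}$,*

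$$
\|\hat B-B^*\|_F\lesssim\sqrt{\frac{s_BL}{N_B}},\qquad\|\hat B-B^*\|_1\lesssim s_B\sqrt{\frac L{N_B}},
$$

$$
\|\hat C-C^*\|_F\lesssim\eta,\qquad\|\hat C-C^*\|_1\lesssim\sqrt{s_C}\,\eta .
$$

*Both theorems remain true if the last term of (3.1) is replaced by $\|B^*\|_{L_1}\sqrt{s_CL/N_B}$.*

We now compare Theorem 3.3 with (1.1). The comparison concerns the displayed rates. The regularity conditions for (1.1) are in a supplement that we have not consulted, and may differ from ours.

First, suppose $\|B^*\|_{L_1}\ge1$ and $n_{YY}\gtrsim n_{XX}\wedge n_{XY}$. Take $M=\|B^*\|_{L_1}$ and $\alpha=1/q$. The last assertion of the theorem and (2.3) give

$$\|\hat C-C^*\|_F\lesssim\|B^*\|_{L_1}^2\sqrt{s_CL/(n_{XX}\wedge n_{XY})}.$$

This is the precision bound of (1.1) with its term in $s_B$ deleted. Using Euclidean column norms and the actual value of $N_C$ can improve it much further.

Second, suppose the pairwise counts are of order $n$, $\tau_1=\tau_2=1$, and all the norms are of order one. Then (1.1) gives consistency of $\hat C$ when $n\gg s_B^2s_CL$. Theorem 3.3 needs only $n\gg s_BL+s_C\log(eq)$.

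Third, $\tau_2$ is defined by $n_{XY/X}\asymp n_{XY}^{\tau_2}$. Here $n_{XY/X}$ is the largest number of subjects who have a given response and predictor but lack another given predictor. Clearly $m_{jj}\ge n_{XY}-(K-1)n_{XY/X}$. So whenever $\tau_2<1$, eventually $N_B\asymp n_{XY}$ for every $M$, and the signal-dependent term in the coefficient bound disappears.

We turn to optimality. Fix $\gamma\in(0,1]$, and consider the conditions

**(A4)** $4K\le s_B\le p_{\min}$;

**(A5)** $s_B\ge\gamma q$ and $s_C\ge\min(2q,q^2)$.

We distinguish two kinds of design.

- A design is *grouped* if the responses fall into groups of size at least $\gamma q$, each observed or missing as a whole. The frequencies of the patterns are unrestricted. When $q\le1/\gamma$, every design is grouped.
- A design is *balanced* if $n_{XX}\wedge n_{XY}\wedge n_{YY}\ge\gamma n$ and all $m_{jl}\ge\gamma m$. Responses may then be missing entry by entry, and $m$ may be zero.

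Call $\rho$ a *lower bound* for a parameter if every estimator has Frobenius error at least $c\rho$, with probability at least $1/4$, under some Gaussian law in $\mathcal P$. Here $c>0$ is a constant.

**Theorem 3.4.** *Suppose (A3) and (A4) hold.*

*(i) For every design, lower bounds for $B^*$ and $C^*$ are, respectively,*
$$\sqrt{\frac{s_B\log(ep_{\min}/s_B)}{N_B}}\qquad\text{and}\qquad\frac{s_B\log(1+p_{\min}/s_B^2)}{N_B}.$$

*(ii) If (A5) holds and the design is grouped, a lower bound for $C^*$ is*
$$1\wedge\sqrt{\frac{q\log(eq)+(s_B\wedge s_C)}{N_C}}.$$

*(iii) Suppose (A5) holds. If the design is balanced, or if it is grouped with $m=0$ and $M\ge1$, a lower bound for $C^*$ is*
$$1\wedge\sqrt{\frac{s_C\log(eq^2/s_C)}{N_C}}.$$

With $\alpha=1/8$, the failure probability in Theorem 3.3 is below $1/4$. The two theorems therefore give the following result.

**Corollary 3.5.** *Suppose (A3) and (A4) hold and $p_{\min}\ge s_B(pq)^\gamma$. Then the first rate in (1.2) is minimax for every design.*

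*Suppose also that (A5) holds, $p_{\min}\ge s_B^2(pq)^\gamma$, and $s_C\log(eq^2/s_C)\le N_C$. Then the second rate in (1.2) is minimax in each of these cases:*

*(a) $q$ is bounded and the design is arbitrary;*

*(b) the design is balanced;*

*(c) the design is grouped, $m=0$ and $M\ge1$;*

*(d) the design is grouped, and either $s_C\lesssim q$ or $s_B\wedge s_C\gtrsim q^2$.*

*For any other grouped design with $s_C\lesssim s_B$, it is minimax up to a factor $\sqrt{\log(eq)}$.*

For $q=1$ and $M\lesssim1$, we have $1/N_B\asymp1/n_{XY}+M^2/n_{XX}$. This recovers the rate of Risebrow and Berrett (2026) for modalities of comparable log-dimension.

For balanced designs, (2.1) and (2.3) give

$$
N_B\asymp m+\frac n{1+M^2},\qquad N_C\asymp m+\frac n{(1+M^2)^2}.
$$

Thus subjects lacking a modality stop improving the order of $N_C$ once $1+M^2\gtrsim\sqrt{n/m}$. They continue to improve that of $N_B$ until $1+M^2\gtrsim n/m$.

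Theorem 3.4 also restricts the range in which (1.1) can hold. With complete responses, its coefficient bound is free of $n_{XX}$, while $N_B\lesssim n_{XX}$ for $M\asymp1$. That bound therefore cannot hold uniformly over $\mathcal P$ when $s_B$ is bounded and $n_{XX}\ll n_{XY}$.

## 4. Application to the ADNI design

The Alzheimer's disease data analyzed by Wang, Li and Liu (2024) have three modalities: MRI, PET and CSF. PET and CSF occur together only among the 199 subjects who have all three. Treat the responses as complete, so that $n_{XX}=m$. The table supported on the PET–CSF cell gives

$$
m\le N_B\le m(1+M^{-2}),\qquad m\le N_C\le m(1+M^{-2})^2 .
$$

For $M\ge1$, no number of additional subjects with the existing incomplete patterns can raise either quantity above $4m$. A larger gain requires subjects measured on both PET and CSF, although they need not have responses. This statement concerns worst-case rates and is compatible with finite-sample gains from incomplete subjects. We report no numerical experiments.

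## 5. Conclusion

Under block missingness, the coefficient matrix and the error precision matrix have different effective sample sizes. The second is an effective resistance, and the optimal current supplies both the estimator and the lower bound.

Some questions remain. Our constants depend on $K$, and the tuning uses $M,\kappa,s_B$ and $s_C$. Outside the cases in Corollary 3.5, the upper bound for $C^*$ holds but we have not shown it to be sharp.

## Supplementary Materials

### S1. Proof of Proposition 2.1

A table with total one has $\sum_{g,h\in\mathcal I}\phi_{gh}^2\ge(K+1)^{-2}$, and $r_{++}=m_{jl}$. This proves the left inequality in (2.3). For the right one, use the table supported on $(0,0)$ and note that $n_{0+}=n_{+0}=m_{jl}$.

A nonnegative quadratic form attains its minimum on an affine space. Among the minimizers, choose one with the smallest $\sum_{g,h\in\bar{\mathcal I}}|\phi_{gh}|$. Its flow has no directed cycle, since subtracting a small circulation would reduce the absolute flow on each edge of that cycle. An acyclic unit flow is a convex combination of simple paths, so $|\phi_{gh}|\le1$.

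The table $\psi-\psi_{++}\phi$ has total zero. First-order optimality therefore gives $\sum r_{gh}\phi_{gh}(\psi_{gh}-\psi_{++}\phi_{gh})=0$, which is the first identity in (2.4). The second follows by substitution. ∎

### S2. Proofs of the upper bounds

We have $N_B\le2n_{XY}$, $N_B\le(1+M^{-2})n_{XX}$ and $N_C\le4n_{YY}$. Hence (A3) implies

$$
n_{XX}\ge As_BL/2,\qquad(1\wedge M^2)n_{XY}\ge As_BL/2,\qquad n_{YY}\ge AL/4.\tag{S.1}
$$

In particular, $n^{jl}_{gh}\ge n_0$ for all $g,h\in\mathcal I$. We use two standard facts.

**(F1)** Suppose $U,V$ have sub-Gaussian norms at most $a,b$, and $0<u\le n'$. The average of $n'$ independent copies of $UV$ is within $O(ab\sqrt{u/n'})$ of its mean with probability at least $1-2e^{-u}$. Independence of $U$ and $V$ is not needed (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3).

**(F2)** Any vector $v$ is a sum of $s$-sparse vectors whose Euclidean norms total at most $\|v\|_2+\|v\|_1/\sqrt s$. To see this, sort the entries by magnitude and cut them into blocks of $s$. Each later block has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$-norm of its predecessor.

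**Proof of Lemma 3.1.** We first check that $b_j^*$ is feasible. If $m_{jj}\ge N_j/2$, entry $k$ of $\hat\sigma_j-\hat\Sigma_jb_j^*$ is an average of at least $N_j/6$ copies of the centered variable $x_k\epsilon_j$.

Otherwise, this entry is a sum over $h\in\mathcal I$ of available-case averages of $x_kz_{jh}$, with the pieces formed from $B^*$. Their means sum to zero. By (F1) with $u$ a large multiple of $L$, their deviations total

$$O\big(\sqrt{w_0L/n_j}+\sqrt{M^2L/n_{XX}}\big)=O\big(\sqrt{L/N_j}\big).$$

In either case a union bound applies, and all $b_j^*$ are feasible with probability at least $1-(pq)^{-2}/4$.

Next, for fixed unit vectors $v,v'$, the quantity $v^\top(\hat\Sigma_j-\Sigma_{XX})v'$ is a sum of $K^2$ centered averages. Each has at least $As_BL/6$ terms. Take a $1/4$-net of the unit sphere on each support of size $s_B\wedge p$. There are at most $(9p)^{2s_B}$ pairs of net points, and the supremum over $s_B$-sparse unit vectors is at most twice the maximum over these pairs.

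Apply (F1) with $u$ a large multiple of $s_BL$. With probability at least $1-(pq)^{-2}/4$, this supremum is $O(A^{-1/2})$ for all $j$. For large $A$ it is at most $1/(18\kappa)$.

On these two events, put $\Delta_j=\hat b_j-b_j^*$. Since $\|\hat b_j\|_1\le\|b_j^*\|_1$,

$$\|\Delta_j\|_1\le2\min\{\sqrt{k_j}\|\Delta_j\|_2,\ \|b_j^*\|_1\}.$$

By (F2), $|\Delta_j^\top(\hat\Sigma_j-\Sigma_{XX})\Delta_j|\le9\|\Delta_j\|_2^2/(18\kappa)$. Consequently,

$$\frac{\|\Delta_j\|_2^2}{2\kappa}\le\Delta_j^\top\hat\Sigma_j\Delta_j\le2\lambda_j\|\Delta_j\|_1 .$$

The last two displays give all the claims. ∎

**Proof of Theorem 3.2.**

*Step 1: $\tilde N_{jl}\gtrsim N_{jl}$.* Let $\phi$ be optimal for the reduced counts, with entries and margins bounded by one. Then

$$N_{jl}\le3\tilde N_{jl}+\sum_{n_{gh}<n_0}r_{gh}\phi_{gh}^2 .$$

By (S.1), only the $2K+3$ margins can appear in the last sum. If $M\ge1$, that sum is at most $(2K+3)n_0\le N_{jl}/2$. If $M<1$, each marginal resistance is at most four times the resistance of any cell contributing to that margin. Cauchy–Schwarz then bounds the sum by a constant times $\sum_{g,h\in\mathcal I}r_{gh}\phi_{gh}^2\le3\tilde N_{jl}$.

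*Step 2: bias.* Condition on a first fold for which the conclusion of Lemma 3.1 holds, and put $\Delta=\hat B-B^*$. The conditional means of $\hat z_{jg}\hat z_{lh}$ form a table together with its margins. By (2.4) and $\mathbb E(x\epsilon^\top)=0$,

$$\hat\Sigma_\epsilon=\Sigma_\epsilon+\Delta^\top\Sigma_{XX}\Delta+W,$$

where $W$ is conditionally centered. Lemma 3.1 gives

$$
\|\Delta^\top\Sigma_{XX}\Delta\|_{(s_C)}\le\kappa\min\big\{\|\Delta\|_F^2,\ \sqrt{s_C}\max_j\|\Delta_j\|_2^2\big\}
\lesssim\min\Big\{\frac{s_BL}{N_B},\ \|B^*\|_{L_1}\sqrt{\frac{s_CL}{N_B}}\Big\}.
$$

*Step 3: fluctuations.* We have $\|\hat b_j\|_2\le M$ and, by (A3), $\|\Delta_j\|_2\le1$. So $\hat z_{jg}$ has sub-Gaussian norm $O(\sqrt{w_g})$ for each $g\in\bar{\mathcal I}$. Apply (F1) to every term of (2.5), and then use Cauchy–Schwarz, (2.4) and Step 1. For some constants $c_1,c_2$,

$$\mathbb P(N_CW_{jl}^2>c_1u)\le c_2e^{-u},\qquad0<u\le n_0/3 .$$

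Let $Z_{jl}=\min(N_CW_{jl}^2/c_1,\ n_0/3)$. Integrating the tail gives $\mathbb Ee^{Z_{jl}/2}\le1+c_2$. For large $A_0$, no entry is truncated, except with probability at most $(pq)^{-2}/2$.

By Jensen's and Markov's inequalities, with probability at least $1-\alpha$, every set $S$ of $s_C$ entries satisfies

$$
\exp\Big(\frac1{2s_C}\sum_SZ_{jl}\Big)\le\frac1{s_C}\sum_{j,l}e^{Z_{jl}/2}\le\frac{(1+c_2)q^2}{\alpha s_C}.
$$

Thus $\|W\|_{(s_C)}$ is at most a constant times the first term of (3.1). With Step 2, this proves the theorem for both choices of $\eta$. ∎

**Proof of Theorem 3.3.** Summing Lemma 3.1 over $j$ gives the bounds for $\hat B$.

Put $\Gamma=\hat C-C^*$ and $\eta'=A_2\eta$, and let $S$ be the support of $C^*$. On the feasible set, which contains $C^*$, the function $-\log\det$ is $\kappa^{-2}$-strongly convex. Optimality of $\hat C$, Theorem 3.2 and (F2) yield

$$
\begin{aligned}
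\frac{\|\Gamma\|_F^2}{2\kappa^2}
&\le\eta'\Big(\|\Gamma\|_F+\frac{\|\Gamma\|_1}{\sqrt{s_C}}\Big)+\frac{2\eta'}{\sqrt{s_C}}\big(\|\Gamma_S\|_1-\|\Gamma_{S^c}\|_1\big)\\
&\le4\eta'\|\Gamma\|_F-\frac{\eta'}{\sqrt{s_C}}\|\Gamma_{S^c}\|_1 .
\end{aligned}
$$

Hence $\|\Gamma\|_F\le8\kappa^2\eta'$ and $\|\Gamma\|_1\le5\sqrt{s_C}\|\Gamma\|_F$. ∎

### S3. Tools for the lower bounds

Divergences between models always refer to the observed sample. We use three more standard facts.

**(F3)** For symmetric $V,V'$ with spectral norms at most $1/2$,
$$\mathrm{KL}\{N(0,I+V)\,\|\,N(0,I)\}\le\|V\|_F^2/2 .$$
Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+V)$ and $N(0,I+V')$ has mean $\det(I-VV')^{-1/2}$.

**(F4)** Suppose $R\ge2$ laws each have divergence at most $(\log R)/6$ from a common reference law. Then every test among them errs with probability at least $1/4$ under one of them. This is Fano's inequality: by data processing, the average success probability $\pi$ has binary divergence $\mathrm{kl}(\pi,1/R)\le(\log R)/6<\mathrm{kl}(3/4,1/R)$.

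**(F5)** For $1\le k\le D$, there are $R\ge2$ unit vectors in $\mathbb R^D$ that are $k$-sparse and have mutual distances $\gtrsim1$, with $\log R\gtrsim k\log(eD/k)$ (Massart, 2007, Lemmas 4.7 and 4.10).

*The reference model.* Put $\mu=M/(2\sqrt K)$, and let $J$ be a set of at most $p_{\min}$ responses. For each $j\in J$ and each modality $g$, choose a distinct *anchor* predictor $x_{(g,j)}$ in that modality. Let $B_0$ have entry $\mu$ at the anchors of $j$ in column $j$, and zeros elsewhere.

Under $P_0$, the coefficient matrix is $B_0$ and $(x,\epsilon)$ is standard normal. From now on, all pieces $z_{jg}$ are formed with $B_0$. Under $P_0$, the vectors

$$z_j=(y_j,-\mu x_{(1,j)},\dots,-\mu x_{(K,j)})^\top,\qquad j\in J,$$

have a common covariance $\Lambda$. They are independent of each other and of all remaining variables. Let $\Pi_{ij}$ be the inverse of the submatrix of $\Lambda$ indexed by $O_{ij}\cap\mathcal I$, padded with zeros.

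**Lemma S1.** *For $v\in\mathbb R^{\mathcal I}$ and $v_+=\sum_gv_g$,*
$$v^\top\Pi_{ij}v\lesssim\sum_{g\in O_{ij}}v_g^2/w_g .$$
*The diagonal entries of $\Pi_{ij}$ are at most $1+\mu^{-2}$.*

**Proof.** Let $O=O_{ij}\cap\mathcal I$, and suppose subject $i$ lacks $\nu$ modalities. The variables $z_{jg}$, $g\in O\setminus\{0\}$, are independent with variance $\mu^2$. If $0\in O$, then $\sum_{g\in O}z_{jg}$ is independent of them and has variance $1+\nu\mu^2$. Therefore

$$
v^\top\Pi_{ij}v=\sum_{g\in O\setminus\{0\}}\frac{v_g^2}{\mu^2}+\mathbb 1\{0\in O\}\frac{(\sum_{g\in O}v_g)^2}{1+\nu\mu^2}.
$$

If $0\in O$ and $\nu=0$, the last term is $v_+^2$, and $+\in O_{ij}$. If $\nu\ge1$, it is $\lesssim\sum_{g\in O}v_g^2/w_0$, and $w_g\le w_0$. Both claims follow. ∎

**Lemma S2.** *There are families $\mathcal U$ of $t\times t$ orthogonal matrices, with $\|U-U'\|_F^2\ge t$ for distinct members, of each of the following kinds:*

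*(a) signed permutation matrices, with $\log|\mathcal U|\ge t\log(2t)/4$;*

*(b) block-diagonal matrices with $d\times d$ blocks, where $d$ divides $t$, with $\log|\mathcal U|\ge td/24$.*

**Proof.** Each class is a compact group, and $\|U-U'\|_F^2=2t-2\operatorname{tr}(U^\top U')$. A maximal separated family thus has at least $1/\mathbb P(\operatorname{tr}U>t/2)$ members, where $U$ is Haar distributed.

In case (a), this event requires at least $k=\lceil t/2\rceil$ diagonal entries equal to one. Its probability is at most $1/(2^kk!)\le(2t)^{-t/4}$.

In case (b), let $G$ be a $d\times d$ standard Gaussian matrix, and write $G=Q(G^\top G)^{1/2}$. The factor $Q$ is Haar orthogonal and independent of the second factor, whose mean is $aI$ for some $a$. We have
$$\mathbb E\operatorname{tr}(G^\top G)=d^2,\qquad\mathbb E\operatorname{tr}\{(G^\top G)^2\}=d^2(2d+1)\le3d^3 .$$
Hölder's inequality gives $a\ge\sqrt{d/3}$. Since $\mathbb E(G\mid Q)=aQ$, Jensen's inequality gives $\mathbb Ee^{\lambda\operatorname{tr}Q}\le e^{3\lambda^2/2}$. A Chernoff bound for $t/d$ independent blocks yields $\mathbb P(\operatorname{tr}U>t/2)\le e^{-td/24}$. ∎

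The next lemma turns the optimal current into a family of hard models.

**Lemma S3.** *Fix $j,l$ with $N_{jl}>0$. Let $J_1$ and $J_2$ each contain $t$ responses, having the same missingness as $j$ and $l$, respectively. Suppose they are disjoint, or that $t=1$ and $J_1=J_2$.*

*Take $\mathcal U$ from Lemma S2. Put $(d,H)=(1,t\log(2t))$ in case (a), and $H=td$ in case (b). Assume either that $M\ge1$, or that (A3) holds and $H\le ts_BL$.*

*Then there are Gaussian laws $P_U$, $U\in\mathcal U$, satisfying (A1) and*

$$\max_a\|b_a^*\|_2\le M,\qquad\|B^*\|_0\le4Ktd,\qquad\|C^*\|_0\le q+2t(2d-1).$$

*If $J_1=J_2$, then $C^*$ is diagonal. Under one of these laws, any given estimator of $C^*$ has Frobenius error $\gtrsim\{t\wedge(H/N_{jl})\}^{1/2}$ with probability at least $1/4$.*

**Proof.**

*Construction.* Use the reference model with $J=J_1\cup J_2$. Let $\phi$ be the bounded minimizer in Proposition 2.1. For a small constant $c$, put

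$$\theta^2=c\min\{1,\ H/(tN_{jl})\}.$$

Let $F$ be the $J\times J$ matrix equal to $\theta U$ on $J_1\times J_2$ and zero elsewhere. Define $P_U$ by changing the covariance of $(z_a)_{a\in J}$ to

$$I\otimes\Lambda+F\otimes\phi+F^\top\otimes\phi^\top,$$

and leaving the remaining independent variables unchanged. Since $\phi_{++}=1$, the joint covariance of the anchors and $(z_{a+})_{a\in J}$ is

$$\begin{pmatrix}I+E&T\\T^\top&I+F+F^\top\end{pmatrix}.\tag{S.2}$$

Its blocks, indexed by modalities $g,h$, are

$$E_{gh}=\frac{\phi_{gh}F+\phi_{hg}F^\top}{\mu^2},\qquad T_g=-\frac{\phi_{g+}F+\phi_{+g}F^\top}{\mu}.$$

*Size of the perturbation.* Let

$$\delta=\theta M^{-2}\max\{|\phi_{gh}|:\ g,h\in\mathcal I,\ (g,h)\ne(0,0)\}.$$

If $M\ge1$, then $\delta\le\theta$. If $M<1$, then (S.1) gives $M^4r_{gh}\ge As_BL/4$ for these cells. Since $r_{gh}\phi_{gh}^2\le N_{jl}$, we get $\delta^2\le4\theta^2N_{jl}/(As_BL)$. In both cases $\delta^2\le4c$. Moreover,

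$$\|E\|_2\lesssim\delta,\qquad\|T\|_2\lesssim\min(\delta M,\theta/M),\qquad\text{and hence}\quad\|T\|_2^2\lesssim\delta\theta .$$

For small $c$, the matrix (S.2) lies between $I/2$ and $3I/2$. So does its Schur complement, and (A1) holds.

*Parameters.* On the anchors and the responses in $J$,

$$B^*=B_0+(I+E)^{-1}T,\qquad\Sigma_\epsilon=I+F+F^\top-T^\top(I+E)^{-1}T .$$

The column norms of $B^*$ are at most $M/2+O(\delta M)\le M$. These variables split into $t/d$ independent sets, each consisting of at most $2d$ responses and their anchors. This gives the sparsity claims.

*Separation.* Inversion gives $C_U=I-F-F^\top+R_U$, where $R_U$ is supported on $J\times J$ and $\|R_U\|_2\lesssim\theta(\theta+\delta)$. For $U\ne U'$ and small $c$,

$$\|C_U-C_{U'}\|_F\ge\theta\sqrt{2t}-O\{\theta(\theta+\delta)\sqrt t\}\ge\theta\sqrt t .$$

*Divergence.* Whiten the observed coordinates of subject $i$ under $P_0$, separately for each $z_a$. Their covariance under $P_U$ becomes $I+V_i$. We have $\|V_i\|_2\le1/2$, because the relative bound on (S.2) passes to submatrices. Also,

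$$
\|V_i\|_F^2\le4\theta^2t\operatorname{tr}(\Pi_{ij}\phi\,\Pi_{il}\phi^\top)
\lesssim\theta^2t\sum_{g\in O_{ij}}\sum_{h\in O_{il}}\frac{\phi_{gh}^2}{w_gw_h}.
$$

The last step applies Lemma S1, as an inequality between positive semidefinite matrices, to both $\Pi_{ij}$ and $\Pi_{il}$. Summing over subjects produces the objective in (2.2). By (F3),

$$\mathrm{KL}(P_U\|P_0)\lesssim\theta^2tN_{jl}\le cH .$$

Since $\log|\mathcal U|\ge H/24$, (F4) completes the proof. ∎

### S4. Proof of Theorem 3.4

**Part (i).** Choose $j$ with $N_j=N_B$. Choose a modality $g$ and an index $h\in\mathcal I$ for which $n^{jj}_{gh}/w_h$ equals the minimum in (2.1). Use the reference model with $J=\{j\}$. Let $\xi$ contain the $D\ge p_{\min}-1$ non-anchor predictors of modality $g$, and put $k=\lfloor s_B/2\rfloor$.

Let $v\in\mathbb R^D$ be $k$-sparse with $\|v\|_2=\rho\le(1\wedge\mu)/4$. Define $P_v$ by setting $\operatorname{Cov}(\xi,z_{jh})=v$, and keeping all other covariances among the coordinates of $(x,y)$ unchanged. Put $\iota=\mathbb 1\{h\ge1\}$. Direct calculation gives

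$$
\mathbb E(z_{j+}\mid x)=\beta v^\top\xi+\iota\beta\rho^2x_{(h,j)}/\mu,\qquad
\operatorname{Var}(z_{j+}\mid x)=1-\beta\rho^2,
$$

where $\beta=(1-\iota\rho^2/\mu^2)^{-1}\in[1,16/15]$ and the anchor term is absent if $h=0$.

Thus $b_j^*$ has at most $K+k\le s_B$ nonzero entries and norm at most $M$. The matrix $C^*$ is diagonal, and the eigenvalues of $\Sigma_{XX}$ lie in $[3/4,5/4]$. Hence $P_0$ and all $P_v$ belong to $\mathcal P$.

Put $\zeta_i=\mathbb 1\{g\in O_{ij}\}(\Pi_{ij})_{hh}$. By Lemma S1,

$$\sum_i\zeta_i\lesssim n^{jj}_{gh}/w_h+m_{jj}=N_B,\qquad\rho^2\zeta_i\le1/8 .$$

After whitening, the perturbation for subject $i$ consists of an off-diagonal block $vu_i^\top$ and its transpose. Here $u_i$ does not depend on $v$, and $\|u_i\|_2^2=\zeta_i$. By (F3), $\mathrm{KL}(P_v\|P_0)\lesssim\rho^2N_B$.

For the coefficient bound, let $v/\rho$ range over the family in (F5), with $\rho^2=ck\log(eD/k)/N_B$. This choice is admissible by (A3) when $c$ is small. The coefficient matrices are separated by a constant times $\rho$, and (F4) gives the first claim.

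For the precision bound we use the usual sparse-mixture argument, as in Ren et al. (2015). Let $v=\rho k^{-1/2}\mathbb 1_S$, where $S$ is a uniformly random subset of size $k$. Let $v',S'$ be an independent copy, and let $\bar P$ be the resulting mixture. By (F3),

$$
1+\chi^2(\bar P\|P_0)=\mathbb E\prod_i(1-\zeta_iv^\top v')^{-1}
\le\mathbb Ee^{a|S\cap S'|}\le\exp\{k^2(e^a-1)/D\},
$$

where $a=2\rho^2\sum_i\zeta_i/k$. The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4).

Choose $\rho^2=ck\log\{1+D/(8k^2)\}/N_B$, which is again admissible. For small $c$, the display is at most $e^{1/8}$, so the total variation distance is below $1/2$. Now $C^*_{jj}=1$ under $P_0$, while $C^*_{jj}\ge1+\rho^2$ under every $P_v$. Every estimator therefore errs by at least $\rho^2/2$ with probability at least $1/4$ under one of these laws. Finally, $\rho^2\gtrsim s_B\log(1+p_{\min}/s_B^2)/N_B$.

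**Part (ii).** Choose $j,l$ with $N_{jl}=N_C$, and set

$$t_0=\min\{1\vee\lfloor\gamma q/2\rfloor,\ \lfloor s_B/(4K)\rfloor\}\asymp q .$$

For each $t\le t_0$, the groups of $j$ and $l$ contain sets $J_1,J_2$ as in Lemma S3. They can be chosen disjoint unless $j=l$ is alone in its group, in which case $t_0=1$. Condition (A4) supplies enough anchors.

Apply Lemma S3 with signed permutations and $t=t_0$. The laws lie in $\mathcal P$ by (A5), and $H\asymp q\log(eq)$.

Apply it again with block-diagonal matrices, taking

$$d=1\vee\Big(t_0\wedge\Big\lfloor\frac{s_B\wedge s_C}{8Kt_0}\Big\rfloor\Big),\qquad t=d\lfloor t_0/d\rfloor .$$

If $d=1$, the sparsity check is unchanged. If $d>1$, then $8Ktd\le s_B\wedge s_C$ and $q\le s_C/2$, so the laws again lie in $\mathcal P$. Since $q\lesssim s_B\wedge s_C\le q^2$, we have $H=td\asymp s_B\wedge s_C$.

In both applications $H\le ts_BL$. The larger of the two lower bounds proves (ii).

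**Part (iii), grouped designs with $m=0$ and $M\ge1$.** If $s_C<8q$, part (ii) suffices. Otherwise keep $j,l,t_0$ as above, and put

$$f=t_0\wedge\lfloor s_C/(8q)\rfloor\asymp s_C/q,\qquad t=\lfloor t_0/f\rfloor\asymp q^2/s_C .$$

Apply Lemma S3 with signed permutations and signal bound $\sqrt fM$. All marginal resistances vanish, and each $w_g$, $g\in\mathcal I$, increases by a factor of at least $f/2$. The new value of (2.2) is therefore at most $4N_C/f^2$.

Now represent each response in $J$ by a separate bundle of $f$ responses from the same group. This is possible because $tf\le t_0$. The bundle sum divided by $\sqrt f$ plays the role of the original response. The orthonormal contrasts within the bundle are independent standard normal variables.

A bundle is observed as a whole, so divergences are unchanged. Frobenius distances between precision matrices are also unchanged, and (A1) is preserved. Coefficient columns are divided by $\sqrt f$, so their norms are at most $M$. Further,

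$$\|B^*\|_0\le4Ktf\le s_B,\qquad\|C^*\|_0\le q+4tf^2\le s_C .$$

Thus $1\wedge\{tf^2\log(2t)/N_C\}^{1/2}$ is a lower bound. The claim follows from $tf^2\log(2t)\asymp s_C\log(eq^2/s_C)$.

**Part (iii), balanced designs.** The case $q=1$ follows from (ii). For $q\ge2$, use the reference model with $|J|=q\wedge\lfloor s_B/K\rfloor\asymp q$. Put $D=\binom{|J|}2$ and $k=D\wedge\lfloor s_C/4\rfloor\asymp s_C$.

Keep $B^*=B_0$ and $\Sigma_{XX}=I$, and let $C^*=I+G$. Here $G$ is symmetric, has zero diagonal, and is supported on $J\times J$. Its upper triangle is $\theta v$, with $v$ from (F5) and $\theta\le1/8$. These laws lie in $\mathcal P$, and their precision matrices are separated by a constant times $\theta$.

Consider a subject lacking $\nu$ modalities. Given the observed predictors, the observed responses in $J$ have a mean that does not depend on $G$. Their covariance is a principal submatrix of $(I+G)^{-1}+\nu\mu^2I$. By (F3), this subject contributes $O\{\theta^2/(1+\nu\mu^2)^2\}$ to the divergence. A subject with no observed response contributes nothing.

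The total divergence is therefore $\lesssim\theta^2(m+n/w_0^2)\lesssim\theta^2N_C$, by (2.3) and balance. Take $\theta^2=c\min\{1,\ k\log(eD/k)/N_C\}$ and apply (F4). ∎
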